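\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Spontaneous Synchronization on Sparse Soft Random Geometric Graphs in Large Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph is globally synchronizing if the energy of the homogeneous Kuramoto model on it has no spurious local minima. The known guarantees for random geometric graphs on the sphere $\mathbb{S}^{d-1}$ rely on spectral expansion. When the dimension $d$ is fixed, they therefore apply only to graphs whose degree is proportional to the number of nodes $n$.

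In this work, we prove a guarantee for sparse graphs in fixed dimension. Let $d$ be fixed and larger than an absolute constant. Draw a random geometric graph of edge density $p\le 1/2$, and delete each edge independently with probability $\varepsilon\le 1/2$. We show that if $\varepsilon np\ge n^{50/d}$, then the resulting graph is globally synchronizing with high probability. Thus degree $n^{O(1/d)}$ suffices, and the fraction of deleted edges may be polynomially small. The proof combines conformal variations of the sphere with a law of large numbers that holds simultaneously for all stable states. The case $\varepsilon=0$ is not covered.
\end{abstract}

\section{Introduction}

Clocks on a common support, swarms of fireflies and the generators of a power grid all fall into step without central coordination. The standard mathematical description of this behaviour goes back to Kuramoto \cite{kuramoto}; see \cite{dorfler} for a survey. Consider $n$ identical oscillators placed on the vertices of a graph $G$ with adjacency matrix $A=(a_{ij})$. In a rotating frame, their phases evolve according to
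\begin{equation*}
\dot\theta_i=\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i).
\end{equation*}
Up to a constant factor, this is the gradient flow of the energy
\begin{equation}\label{eq:energy}
E_G(\theta)=\sum_{i,j}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).
\end{equation}
On a connected graph the global minima of $E_G$ are the synchronous states $\theta_1=\dots=\theta_n$. Any other local minimum is called spurious. The basic question is which networks have none.

\subsection{Kuramoto model on random geometric graphs}

For Erd\H{o}s--R\'enyi graphs the question is settled. After the work of Ling, Xu and Bandeira \cite{lxb} and of Kassabov, Strogatz and Townsend \cite{kst}, it was shown in \cite{expander,jms} that these graphs synchronize as soon as they are connected. The reason is that they are very good expanders.

Abdalla, Bandeira and Invernizzi \cite{abi} began the study of the random geometric graph $G(n,p,d)$. Here $n$ uniform points on $\Sp$ are joined when their distance is at most a radius $r$, chosen so that the edge density is $p$. They proved synchronization for polylogarithmic degree in polylogarithmic dimension. They also suggested that connectivity may again be the only obstruction, and left the case of small $d$ open. Fernandez and Zhu \cite{fz} weakened the hypotheses to $np\ge C\log n$ and $d\ge C\log(1/p)$, for $p$ below a constant. When $d$ is fixed, this requires $p\ge e^{-d/C}$, so the graph must be dense. In low dimension, De Vita, Fern\'andez Bonder and Groisman \cite{circle} constructed spurious minima on the circle. De Vita, Groisman and Huang \cite{sphere2} proved synchronization on $\mathbb{S}^2$ for initial conditions that converge to a smooth function, which does not exclude spurious minima.

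The restriction to dense graphs is inherent in spectral methods. For fixed $d$, the spectral gap of the normalized Laplacian is $O(r^2)=O(p^{2/(d-1)})$. It tends to zero with $p$, so the criteria of \cite{kst,expander,mcrae} fail; see \cite[Section 3.4.5]{mcrae}.

Our contribution is a guarantee in this regime for soft random geometric graphs \cite{penrose}, in which each geometric link fails independently with some probability.

\begin{theorem}[Simplified statement of the main result]\label{thm:simple}
There is an absolute constant $d_0$ such that the following holds for every fixed $d\ge d_0$. Let $G$ be obtained from $G(n,p,d)$ by deleting each edge independently with probability $\varepsilon$, where $p,\varepsilon\le 1/2$ and
\begin{equation*}
\varepsilon np\ge n^{50/d}.
\end{equation*}
Then $G$ is globally synchronizing with high probability.
\end{theorem}

For example, take any $c\in(0,1)$ and any fixed $d\ge\max\{d_0,100/c\}$. The theorem applies to mean degree $np=n^c$ with only a fraction $n^{-c/2}$ of the edges deleted. These graphs have polynomially large diameter, polynomially small spectral gap, and clustering coefficient bounded away from zero. For the soft model, then, connectivity is the obstruction up to a factor $n^{O(1/d)}$ in the degree, and increasing $p$ up to $1/2$ preserves the guarantee. As far as we know, this is the first proof of global synchronization for geometric graphs of polynomially small radius in fixed dimension.

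The proof has two parts. The first is an instability statement on the sphere itself, obtained by averaging the second variation over conformal vector fields. This device is due to Lawson and Simons \cite{ls}. It was applied to harmonic maps by Xin \cite{xin} and to the Ginzburg--Landau equation by Cheng \cite{cheng}. We adapt it to a nonlocal energy with the help of a test vector from \cite{lxb}.

The second part, and the main one, transfers the instability to the graph. The instability has relative size $r^2$, so the transfer must be polynomially accurate. It must also hold for all candidate states at once. These include states with vortices, where the local field nearly vanishes and the test vectors are singular. We show that stable states have very small local entropy, even at a precision far below the sampling noise. We deduce that the fields at the vertices are distributed like the field that a newly added vertex would feel. The comparison with a new vertex is borrowed from the cavity method \cite{mpv}.

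The result has three limitations. First, we do not compute $d_0$, and we say nothing about $\mathbb{S}^2$. Second, we do not know whether polynomial degree is necessary, and we have not optimized the constant $50$. Third, we cannot take $\varepsilon=0$. The deletions are needed only in Lemma \ref{lem:smallball}. There they rule out a wall across which the phase jumps by $\pi$ with almost no oscillator taking an intermediate value. We leave the case $\varepsilon=0$ at these degrees as an open problem.

\subsection*{Notation}
We write $\ii$ for the imaginary unit, and $w\cdot w'=\Re(\bar w w')$ for $w,w'\in\C$. The geodesic distance on $\Sp$ is $\rho$, and $B(x,r)$ is the closed geodesic ball. We put $m=d-1$. For $a\in\{1,\dots,d\}$, the $a$-th Cartesian component of the spherical gradient is $\nabla_a$. This is differentiation along a conformal vector field. An event holds with high probability if its probability tends to one. It holds with overwhelming probability (w.o.p.) if, for every fixed $L$, it fails with probability at most $n^{-L}$ for large $n$.

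\section{Preliminaries on the Kuramoto Model}

\begin{definition}
A graph is globally synchronizing if every local minimum of \eqref{eq:energy} is a synchronous state.
\end{definition}

Let $M$ be a positive multiple of the adjacency matrix, and write $u_j=e^{\ii\theta_j}$. We call $h_i=(Mu)_i$ the local field at $i$. The first and second order conditions for a local minimum take the following form.

\begin{definition}
A vector $u\in\C^n$ with unit entries is a stable state if $h_i=D_iu_i$ for real numbers $D_i$, and
\begin{equation}\label{eq:stable}
\sum_i D_i|\psi_i|^2\ge\sum_{i,j}M_{ij}\,\psi_i\cdot\psi_j
\qquad\text{whenever }\psi_j=\ii\phi_ju_j\text{ with }\phi\in\mathbb{R}^n.
\end{equation}
\end{definition}

We will show that all stable states are constant. By a standard argument for analytic gradient flows, this also implies that almost every initial condition converges to a synchronous state; see \cite[Section 1.2]{mcrae}. We need three elementary facts. The second comes from \cite{lxb}.

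\begin{lemma}\label{lem:basic}
Let $u$ be a stable state. Then:
\begin{enumerate}
\item $D_i=|h_i|\ge0$ for all $i$.
\item $\sum_{i,j}M_{ij}|u_i^2-u_j^2|^2\ge2\sum_{i,j}M_{ij}|u_i-u_j|^2$.
\item If the graph is connected and $u$ is not constant, then $|u_i-u_j|>1/n$ for some edge $ij$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $\phi$ be a coordinate vector. Next, \eqref{eq:stable} is equivalent to $\sum M_{ij}(u_i\cdot u_j)(\phi_i-\phi_j)^2\ge0$. Add the cases $\phi=\Re u$ and $\phi=\Im u$, and use $|u_i^2-u_j^2|^2=(2+2u_i\cdot u_j)|u_i-u_j|^2$. This gives the second claim. If the third fails, all phases lie in an open half circle. The equilibrium equation at a vertex of extreme phase then forces its neighbours to have the same phase, so $u$ is constant.
\end{proof}

We also use that, for unit numbers $w,w'$ and for $D,D'\ge0$,
\begin{equation}\label{eq:direction}
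D|w-w'|\le2|Dw-D'w'|.
\end{equation}

\section{The Soft Random Geometric Graph on the Sphere}

\begin{definition}
Let $X_1,\dots,X_n$ be independent uniform points on $\Sp$, and let $r$ be the radius of a geodesic ball of uniform probability $p$. In the graph $G(n,p,d,\varepsilon)$, each pair $i\ne j$ with $\rho(X_i,X_j)\le r$ is joined independently with probability $1-\varepsilon$. No other pair is joined.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$ and $L>0$, and let $n\ge n_0(d,L)$. If $p,\varepsilon\in(0,1/2]$ and $\varepsilon np\ge n^{50/d}$, then, with probability at least $1-n^{-L}$, every stable state of $G(n,p,d,\varepsilon)$ is constant.
\end{theorem}

Our strategy is to turn a nonconstant stable state into an almost stable object on the sphere, and to show that no such object exists. Note that $p\le1/2$ means $r\le\pi/2$. Let $\nu$ be the uniform measure normalized by $\nu(B(x,r))=1$. Integrals, norms $\|f\|$ and inner products $\langle f,f'\rangle=\int f\cdot f'$ of functions on the sphere refer to $\nu$. Define
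\begin{gather*}
Kf(x)=\int_{B(x,r)}f,\qquad
\cE(f)=\langle f,(1-K)f\rangle=\frac12\iint_{\rho(x,y)\le r}|f(x)-f(y)|^2,\\
\cL(f)=\sum_{a=1}^d\Bigl(\langle\nabla_af,\nabla_aKf\rangle-\langle\nabla_af,K\nabla_af\rangle\Bigr).
\end{gather*}
At a smooth circle-valued critical point of $\cE$, the quantity $\cL$ is proportional to the sum of the second variations along the $d$ conformal fields.

\begin{definition}\label{def:pair}
Let $V:\Sp\to\C$ be measurable with $|V|=1$ and $\cE(V)>0$, and let $v:\Sp\to\C$ be Lipschitz. The pair $(V,v)$ is $\omega$-stable if
\begin{enumerate}
\item $\Re(\bar VKV)\ge-\omega$ everywhere and $\|\Im(\bar VKV)\|^2\le\omega\,\cE(V)$,
\item $\cE(V^2)\ge(2-\omega)\,\cE(V)$,
\item $\|v-V\|^2\le\omega\,\cE(V)$ and $\cL(v)\ge-\omega\,\cE(V)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:continuum}
There are absolute constants $d_0$ and $\omega_0>0$ such that no $\omega_0$-stable pair exists when $d\ge d_0$ and $0<r\le\pi/2$.
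\end{proposition}

\begin{proposition}\label{prop:transfer}
Under the assumptions of Theorem \ref{thm:main}, w.o.p.\ every nonconstant stable state gives rise to an $\omega$-stable pair with $\omega\le C(d)\,n^{-3/d}r^{-2}$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:simple} and \ref{thm:main}]
Since $1/n\le p\le C(d)r^m$, we have $r^{-2}=O(n^{2/(d-1)})$. For $d>3$, the number $\omega$ in Proposition \ref{prop:transfer} therefore tends to zero. By Proposition \ref{prop:continuum}, w.o.p.\ there is no nonconstant stable state.
\end{proof}

Proposition \ref{prop:continuum} is proved in Section \ref{sec:continuum}, and Proposition \ref{prop:transfer} in Sections \ref{sec:lln} and \ref{sec:transfer}.

\section{Instability on the Sphere}\label{sec:continuum}

In this section all constants are absolute. Let $t=\cos r\in[0,1)$ and $\Lambda_\ell=\ell(\ell+m-1)$. Let $\lambda_\ell$ be the eigenvalue of $K$ on spherical harmonics of degree $\ell$, and put $\Delta_\ell=\lambda_\ell-\lambda_{\ell+1}$.

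\begin{lemma}\label{lem:multiplier}
If $f$ is Lipschitz with harmonic components $f_\ell$, then $\cL(f)=\sum_{\ell\ge1}L_\ell\|f_\ell\|^2$, where
\begin{equation*}
L_\ell=\frac{\Lambda_\ell}{2\ell+m-1}\bigl(\ell\Delta_\ell-(\ell+m-1)\Delta_{\ell-1}\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
The form $\cL$ is rotation invariant and continuous on the Sobolev space $H^1$. It is therefore enough to evaluate it at a homogeneous harmonic polynomial $Y$ of degree $\ell$ with $\|Y\|=1$. The polynomial $Y_a=x_aY-|x|^2\partial_aY/(2\ell+m-1)$ is harmonic of degree $\ell+1$. On the sphere,
\begin{equation*}
\nabla_aY=\partial_aY-\ell x_aY=\frac{\ell+m-1}{2\ell+m-1}\,\partial_aY-\ell Y_a.
\end{equation*}
We have $\sum_a\|\nabla_aY\|^2=\Lambda_\ell$ and $\sum_a\|\partial_aY\|^2=\Lambda_\ell+\ell^2=\ell(2\ell+m-1)$. So the components of degree $\ell-1$ have total squared norm $\Lambda_\ell(\ell+m-1)/(2\ell+m-1)$. Those of degree $\ell+1$ have total squared norm $\Lambda_\ell\,\ell/(2\ell+m-1)$. The formula follows.
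\end{proof}

The eigenvalues $\lambda_\ell$ oscillate, and $L_\ell$ need not be negative. The next lemma controls the error.

\begin{lemma}\label{lem:spectrum}
Let $m$ be large enough. If $t\le1/20$, then $|\lambda_\ell|\le1/10$ for all $\ell\ge1$. If $t\ge1/20$, then for all $\ell\ge1$ we have $\lambda_\ell\ge-1/10$ and
\begin{equation}\label{eq:Lbound}
L_\ell\le-\frac m2\lambda_\ell(1-\lambda_\ell)+C(1-\lambda_\ell).
\end{equation}
\end{lemma}

\begin{proof}
Write $\varsigma=\sin r$. By the Funk--Hecke formula, $\lambda_\ell$ is the mean of the normalized zonal polynomial of degree $\ell$ under the weight $(1-x^2)^{m/2-1}$ on $[t,1]$. In particular $\lambda_1$ is the mean of $x$. Integrating the Gegenbauer equation gives $\lambda_\ell=\lambda_1R_{\ell-1}(t)$, where $R_j$ is the Gegenbauer polynomial of index $(m+1)/2$ with $R_j(1)=1$. Laplace's integral and the three-term recurrence \cite{szego} then read, for $\ell\ge1$,
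\begin{gather}
\lambda_\ell=\lambda_1\int_{-1}^1(t+\ii\varsigma y)^{\ell-1}w(y)\,dy,\label{eq:laplace}\\
(\ell+m)\lambda_{\ell+1}=(2\ell+m-1)t\lambda_\ell-(\ell-1)\lambda_{\ell-1}.\label{eq:rec}
\end{gather}
Here $w$ is the probability density proportional to $(1-y^2)^{(m-1)/2}$. We can rewrite \eqref{eq:rec} as
\begin{equation}\label{eq:rec2}
(\ell+m)\Delta_\ell=(\ell-1)\Delta_{\ell-1}+(2\ell+m-1)(1-t)\lambda_\ell.
\end{equation}

By \eqref{eq:laplace}, $|\lambda_\ell|\le\lambda_1$. The mean $\lambda_1$ increases with $t$, and for $t=1/20$ it tends to $1/20$ as $m\to\infty$. This proves the first claim. From now on $t\ge1/20$.

\emph{Low frequencies.} Let $(\ell-1)\varsigma\le m/1600$. We first check that $\lambda_1,\dots,\lambda_\ell$ are positive. Put $b=t/(1+\varsigma)$, so that $b+1/b=2/t$. By \eqref{eq:rec}, the inequality $\lambda_{j+1}\ge b\lambda_j>0$ propagates from $j=1$ as long as
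\begin{equation*}
(m+1)(t-b)\ge(j-1)(b+1/b-2t)=2(j-1)\varsigma^2/t.
\end{equation*}
Since $t-b\ge t\varsigma/2$, this holds for all $j\le\ell$.

Next, $(j-1)(2j+m-2)+(m+2)(2j+m-1)=(j+m)(2j+m)$. Induction in \eqref{eq:rec2} therefore gives
\begin{equation}\label{eq:Delta}
0<\frac{2j+m}{m+2}(1-t)\lambda_j\le\Delta_j\le\frac{2j+m}{m+2}(1-t),\qquad1\le j\le\ell.
\end{equation}
Also $(1-t)/2\le\Delta_0\le1-t$, because the weight $(1-x^2)^{m/2-1}$ decreases on $[t,1]$. Hence $\Delta_1\le2\Delta_0$ and $L_1\le-\frac{m(m-2)}{m+1}(1-\lambda_1)$, which gives \eqref{eq:Lbound} for $\ell=1$.

For $\ell\ge2$, the lower bound in \eqref{eq:Delta} gives $(2\ell+m-1)(1-t)\lambda_\ell\le(m+3)\Delta_{\ell-1}$. By \eqref{eq:rec2}, $\ell\Delta_\ell\le(\ell+2)\Delta_{\ell-1}$. Consequently
\begin{equation*}
L_\ell\le-\frac{(m-3)\Lambda_\ell}{2\ell+m-1}\Delta_{\ell-1}\le-\frac{m-3}{m+3}(1-t)\Lambda_\ell\lambda_\ell.
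\end{equation*}
Summing the upper bounds on $\Delta_0,\dots,\Delta_{\ell-1}$ gives $1-\lambda_\ell\le(1-t)\Lambda_\ell/m$, and \eqref{eq:Lbound} follows.

\emph{High frequencies.} Let $\xi=(\ell-1)\varsigma>m/1600$. Direct differentiation shows that $\int|w^{(j)}|\le Cm^{j/2}$ for $j\le4$. Moreover $1-(t+\ii\varsigma y)^2$ is $\varsigma$ times a quadratic polynomial in $y$ with bounded coefficients. Four integrations by parts in \eqref{eq:laplace} give
\begin{equation*}
|\lambda_\ell|\le Cm^2\xi^{-4},\qquad|\lambda_{\ell-1}-\lambda_{\ell+1}|\le C\varsigma m^2\xi^{-4}.
\end{equation*}
By \eqref{eq:rec2},
\begin{equation*}
L_\ell=\Lambda_\ell(1-t)\lambda_\ell-\frac{m\Lambda_\ell}{2\ell+m-1}(\lambda_{\ell-1}-\lambda_{\ell+1}).
\end{equation*}
Both $\Lambda_\ell(1-t)\le\Lambda_\ell\varsigma^2$ and $m\ell\varsigma$ are at most $C\xi^2$. Thus $|L_\ell|\le C$ and $|\lambda_\ell|\le C/m^2$, which completes the proof.
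\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:continuum}]
Let $(V,v)$ be $\omega$-stable. We first show that a fixed fraction of its energy lies at low frequencies. Put $f_1=1-\Re(\bar VKV)$ and $f_2=1-\Re(\bar V^2K(V^2))$. Then $\int f_1=\cE(V)$, $\int f_2=\cE(V^2)$ and $0\le f_1\le1+\omega$. The identity $\cos2\theta=2\cos^2\theta-1$ and Jensen's inequality give
\begin{equation*}
0\le f_2\le f_3:=2f_1(2-f_1)\le2.
\end{equation*}
Let $T=\int f_1(1-f_1)$. Condition 2 gives $\int(f_3-f_2)\le2T+\omega\cE(V)$. Pointwise,
\begin{equation*}
f_2(2-f_2)\le f_3(2-f_3)+2(f_3-f_2)\le8f_1|1-f_1|+2(f_3-f_2).
\end{equation*}
Therefore $\int f_2(2-f_2)\le12T+18\omega\cE(V)$.

On the other hand, $\lambda_\ell\ge-1/10$ implies $\int f_2^2\le\|(1-K)V^2\|^2\le1.1\int f_2$. Hence $\int f_2(2-f_2)\ge0.9(2-\omega)\cE(V)$. It follows that $T\ge(0.15-2\omega)\cE(V)$, and by condition 1,
\begin{equation*}
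\langle V,K(1-K)V\rangle=T-\|\Im(\bar VKV)\|^2\ge(0.15-3\omega)\cE(V).
\end{equation*}
Replacing $V$ by $v$ changes this quadratic form, and $\cE$, by at most $C\sqrt\omega\,\cE(V)$. So if $\omega$ is a small absolute constant, then
\begin{equation*}
\langle v,K(1-K)v\rangle\ge\tfrac17\cE(v),\qquad\cE(v)\ge\tfrac12\cE(V)>0.
\end{equation*}
For $t\le1/20$ this contradicts Lemma \ref{lem:spectrum}. For $t\ge1/20$, Lemmas \ref{lem:multiplier} and \ref{lem:spectrum} give $\cL(v)\le(C-m/14)\cE(v)$. This contradicts condition 3 when $m$ is large.
\end{proof}

\section{A Law of Large Numbers for Stable States}\label{sec:lln}

From now on the constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$, and $n$ is large. Put $k=np$, $q=1-\varepsilon$ and $M=A/(qk)$. We use the parameters
\begin{gather*}
\delta=n^{-3/d},\qquad J=\lceil\delta^{-3}\rceil,\\
\tau=\frac Jk,\qquad\gamma=\frac{\delta^{-5}}k,\qquad s=\frac{\delta^{-6}}k,\qquad\sigma=\sqrt{\frac\varepsilon k},\qquad\zeta=\sigma\log n.
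\end{gather*}
Since $\varepsilon k\ge\delta^{-16}$, they satisfy
\begin{equation}\label{eq:params}
\tau/\gamma\le2\delta^2,\qquad\gamma/s=\delta,\qquad s/\sigma\le\delta^2,\qquad\zeta\le\delta.
\end{equation}

\subsection{Regular graphs and small local fields}

A \emph{configuration} is a finite family of points on $\Sp$ together with a graph on them whose edges have length at most $r$. Let $M^0_{ij}=1/k$ if $i\ne j$ and $\rho(X_i,X_j)\le r$, and let $M^0_{ij}=0$ otherwise. A configuration with $n$ vertices is \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] For every $x$, the ball $B(x,r)$ contains at most $2k$ points, and $B(x,(1-\gamma)r)$ contains at least $0.9k$. The shell between them contains at most $C\gamma k$ points, and $B(x,r/10)$ contains at least $ck$. The row sums of $M$ are at least $0.9$.
\item[(R2)] Any two vertices at distance at most $r/2$ have at least $ck$ common neighbours.
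\item[(R3)] If $w,w'\in\mathbb{R}^n$ have $\ell^\infty$ norm at most $1/\tau$ and $\ell^1$ norm at most $k$, then $|w^T(M-M^0)w'|\le\delta k$.
\end{itemize}
A regular configuration is connected, and each ball of radius $O(r)$ contains $O(k)$ of its points.

\begin{lemma}
The graph $G(n,p,d,\varepsilon)$ is regular w.o.p.
\end{lemma}

\begin{proof}
Properties (R1) and (R2) follow from Chernoff's inequality, with a union bound over pairs of vertices and over a $\gamma r$-net of the sphere.

The vectors in (R3) are convex combinations of vectors $\chi/\tau$, where $\chi\in\{0,\pm1\}^n$ has at most $J$ nonzero entries. Condition on the points. For each pair of such vectors, Hoeffding's inequality bounds the failure probability by $2\exp(-\delta^2J^2/8)$. There are at most $(3n)^{2J}$ pairs, and $\delta^2J\ge1/\delta$.
\end{proof}

\begin{lemma}\label{lem:harmonic}
Let $u$ be a stable state of a regular configuration, and let $B$ be a ball of radius $O(r)$. Then
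\begin{equation*}
\frac1k\sum_{X_i\in B}\frac1{D_i+\tau}\le C.
\end{equation*}
\end{lemma}

\begin{proof}
It is enough to bound the sum over a set of vertices that lie in a ball of radius $r/2$ and whose phases lie in an arc of length $\pi/3$. Let $\phi_i=1/(D_i+\tau)$ on this set and $\phi_i=0$ elsewhere. Suppose that $b=\frac1k\sum\phi_i\ge1$. By \eqref{eq:stable}, and by (R3) applied to $\phi/b$,
\begin{equation*}
kb\ge\sum_iD_i\phi_i^2\ge\tfrac12\phi^TM\phi\ge\tfrac12\bigl(kb^2-kb/J-\delta kb^2\bigr).
\end{equation*}
Hence $b\le3$.
\end{proof}

\subsection{Fields and local scales}

Fix a smooth $\chi_0:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\kappa(x,y)=\chi_0\bigl((r-\rho(x,y))/(\gamma r)\bigr)$. Let $\eta=(\eta_j)$ be new independent Bernoulli$(q)$ variables, with expectation $\Ex_\eta$. For a vector $u$ and a coordinate $a$, define
\begin{align*}
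H(x)&=\frac1k\sum_j\kappa(x,X_j)u_j,&g(x)&=r\nabla_aH(x),\\
H^\eta(x)&=\frac1{qk}\sum_j\kappa(x,X_j)\eta_ju_j,&g^\eta(x)&=r\nabla_aH^\eta(x),\\
h^\eta(x)&=\frac1{qk}\sum_{X_j\in B(x,r)}\eta_ju_j.
\end{align*}
Thus $h^\eta(x)$ is the field felt by a new vertex at $x$.

Let $z$ range over a fixed maximal $r$-separated subset of $\Sp$. Write $Q=Q_z$ for its Voronoi cell and $B_j=B(z,jr)$, so that $Q\subset B_1$.

Our errors must be small compared with the local energy, which may itself be tiny. We therefore introduce \emph{scales}: a scale $\alpha$ is either $1$ or a power of $2$ in $[n^{-4},1/4]$. A stable state is \emph{admissible} for $(z,\alpha)$ if $\alpha=1$, or if $|u_i-1|\le\alpha$ for all $X_i\in B_{d+5}$. We use two norms on $\C$,
\begin{equation*}
|h|_\alpha=|\Re h|+\frac{|\Im h|}\alpha,\qquad|\psi|_\alpha^*=\frac{|\Re\psi|}{\alpha^2}+\frac{|\Im\psi|}\alpha.
\end{equation*}
They satisfy
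\begin{equation}\label{eq:norms}
\begin{gathered}
|\psi|\le\alpha|\psi|^*_\alpha,\qquad|\psi\cdot g|\le\alpha^2|\psi|^*_\alpha|g|_\alpha,\\
|\Im(\bar hg)|\le\alpha|h|_\alpha|g|_\alpha,\qquad|\ii h|^*_\alpha=|h|_\alpha/\alpha.
\end{gathered}
\end{equation}
On a first reading one may take $\alpha=1$.

Let $\Omega$ be the convex set of pairs $(h,g)\in\C^2$ with $|h|_\alpha,|g|_\alpha\le C_1$, and with $\Re h\ge1/2$ if $\alpha<1$. Here $C_1$ is a large constant. Suppose that the configuration is regular and $u$ is admissible. By (R1), on $B_{d+4}$ the pairs $(h_i,g(X_i))$ and $(H,g)$ lie in $\Omega$, and $|h^\eta-H^\eta|_\alpha\le C\gamma$. If $\alpha<1$, we also have $\Re H\ge2/3$ there.

The difference $H^\eta-H$ has terms of size $O(1/k)$ and variance $O(\sigma^2)$, measured in $|\cdot|_\alpha$. The difference $g^\eta-g$ has $O(\gamma k)$ terms of size $O(1/(\gamma k))$. By Bernstein's inequality and a net argument, w.o.p.\ over $\eta$,
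\begin{equation}\label{eq:typical}
|H^\eta-H|_\alpha\le\zeta\quad\text{and}\quad|g^\eta-g|_\alpha\le\delta\qquad\text{on }B_3.
\end{equation}
In that case $(h^\eta,g)$ and $(H^\eta,g^\eta)$ also lie in $\Omega$. All integrands below are bounded by fixed powers of $n$. The exceptional $\eta$ therefore contribute less than any power of $1/n$ to expectations, and we absorb this in the error terms.

Equip $\C^2$ with the distance $\mathsf d=|h-h'|_\alpha/s+|g-g'|_\alpha$. A function is \emph{tame} if it is $O(1)$ and $O(1)$-Lipschitz on $(\Omega,\mathsf d)$. Sums and products of tame functions are tame. Define
\begin{equation*}
W(h)=\frac1{\max\{|h|,s\}},\qquad F(h)=hW(h),\qquad\Psi(h,g)=\ii h\,\Im(\bar hg)\,W(h)^3.
\end{equation*}
For $|h|>s$, the derivative of $F$ at $h$ in the direction $g$ is $\Psi(h,g)$.

The function $\log W$ is $1$-Lipschitz for $\mathsf d$, and $|h|_\alpha\le C/W(h)$ on $\Omega$. By \eqref{eq:norms} and the product rule, $\Psi/W$ is $O(1)$ and $O(1)$-Lipschitz from $(\Omega,\mathsf d)$ to $(\C,|\cdot|_\alpha^*)$. In particular, on $\Omega$ and for $\mathsf d\le1$,
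\begin{equation}\label{eq:Psi}
|\Psi(h,g)|^*_\alpha\le CW(h),\qquad|\Psi(h,g)-\Psi(h',g')|^*_\alpha\le C\,\mathsf d\,W(h).
\end{equation}
If $\alpha<1$, integrating the derivative of $F$ gives
\begin{equation}\label{eq:F}
|F(h)-F(h')|\le C\alpha|h-h'|_\alpha\qquad\text{on }\Omega.
\end{equation}
It follows that, for every scale, the following functions are tame:
\begin{equation}\label{eq:tame}
\frac{F-1}\alpha,\qquad\Bigl(1-\frac{|h|}s\Bigr)_+,\qquad\frac\Psi{\alpha W},\qquad\frac{\Psi\cdot g}{\alpha^2W}.
\end{equation}

\subsection{Stable states have small entropy}

Fix $(z,\alpha)$ and write $[w]_j=\frac1k\sum_{X_i\in B_j}|w_i|_\alpha$. Let $\Gamma$ be a configuration with $n-J$ or $n+J$ vertices. We normalize its matrix $M$ by the same factor $qk$. Consider all regular configurations with $n$ vertices that are obtained from $\Gamma$ by inserting or deleting $J$ vertices. Let $\cU(\Gamma)$ be the set of their admissible states, restricted to $\Gamma$ or extended to $\Gamma$ by zero.

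\begin{lemma}\label{lem:net}
There is a set $\cN(\Gamma)\subset\cU(\Gamma)$ of size at most $\exp(C\delta^{-1}\log n)$ such that every $u\in\cU(\Gamma)$ satisfies $[u-\tilde u]_4\le C\tau$ for some $\tilde u\in\cN(\Gamma)$.
\end{lemma}

\begin{proof}
We claim that, for $u,u'\in\cU(\Gamma)$ and $j\le d+4$,
\begin{equation}\label{eq:inverse}
[u-u']_j\le C\Bigl(\tau+\max_{X_i\in B_j}\bigl|(M(u-u'))_i\bigr|_\alpha\Bigr).
\end{equation}
At most $2J$ indices have $u_i=0$ or $u'_i=0$, and they contribute $O(\tau)$. At the other indices, let $h_i=D_iu_i$ and $h'_i=D_i'u_i'$ be the fields in the configurations from which $u$ and $u'$ come. They differ from $(Mu)_i$ and $(Mu')_i$ by $O(\tau)$ in $|\cdot|_\alpha$. If $\alpha<1$, then \eqref{eq:inverse} follows from \eqref{eq:F}. If $\alpha=1$, then \eqref{eq:direction} gives $|u_i-u'_i|\le2(|h_i-h'_i|+\tau)/(D_i+\tau)$, and we apply Lemma \ref{lem:harmonic}.

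We now iterate Maurey's empirical method \cite{pisier}. Suppose that a subset of $\cU(\Gamma)$ has diameter at most $\Delta$ for $[\cdot]_{j+1}$, and fix $u'$ in it. For $u$ in the subset, consider the vectors $\Re M(u-u')$ and $\alpha^{-1}\Im M(u-u')$, restricted to $B_j$. Both lie in $\Delta$ times the absolutely convex hull of the columns of $kM$, whose entries are at most $2$.

Sample $N=\lceil1/\delta\rceil$ signed columns, allowing the zero column. By Hoeffding's inequality, each point of the hull is within $C\sqrt{\delta\log n}$ in $\ell^\infty$ of the average of some such sample. There are at most $(5n)^N$ averages. By \eqref{eq:inverse}, the subset therefore splits into at most $(5n)^{2N}$ parts of diameter at most $C(\Delta\sqrt{\delta\log n}+\tau)$ for $[\cdot]_j$.

The whole set has diameter $O(1)$ for $[\cdot]_{d+4}$. We apply the splitting $d$ times. Since $\delta^{d/2}=n^{-3/2}$ and $\tau\ge1/n$, the final parts have diameter $O(\tau)$ for $[\cdot]_4$. Choose one element from each.
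\end{proof}

\subsection{Comparison with a new vertex}

\begin{proposition}\label{prop:cavity}
Fix $z$, $\alpha$ and $a$. Let $\Phi(x,h,g)=f(x)\varphi(h,g)$ be deterministic and satisfy $\Phi\le C/\gamma$. Assume that $f\ge0$ is supported in $B_3$, that $\varphi>0$, and that $\log\varphi$ is $O(1)$-Lipschitz on $(\C^2,\mathsf d)$. Put
\begin{equation*}
S(u)=\frac1k\sum_i\Phi\bigl(X_i,h_i,g(X_i)\bigr),\qquad\bar S(u)=\int\Ex_\eta\Phi\bigl(x,h^\eta(x),g(x)\bigr)\,d\nu(x).
\end{equation*}
Then w.o.p.\ every admissible state satisfies $|S(u)-\bar S(u)|\le\delta(\bar S(u)+1)$.
\end{proposition}

\begin{proof}
We may assume $\int f>0$. For any vector $w$ on any configuration, define $\bar S(w)$ by the same formula, and let $\Phi_i(w)$ be the $i$-th term of $kS(w)$. Vectors are extended by zero when vertices are added. We use three observations.
\begin{enumerate}
\item If $[w-\tilde w]_4=O(\tau)$, then on $B_3$ the fields differ by $O(\tau)$ and the functions $g$ differ by $O(\tau/\gamma)$. By \eqref{eq:params}, $\Phi_i(w)$ and $\Phi_i(\tilde w)$ agree up to a factor $e^{O(\delta^2)}$. So do $\bar S(w)$ and $\bar S(\tilde w)$.
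\item Any $J$ of the numbers $\Phi_i(w)$ add up to at most $CJ/\gamma\le\delta k$.
\item Let $I$ be a set of vertices of the random graph. Suppose that $w$ vanishes on $I$ and is determined by the configuration outside $I$. Conditionally on that configuration, the variables $\Phi_i(w)/(k\bar S(w))$, $i\in I$, are independent with mean $1/n$.
\end{enumerate}
Below, $I$ ranges over ordered $J$-tuples of distinct vertices. Nets and witnesses are chosen as measurable functions of the configuration to which they belong.

\emph{Upper deviation.} Let $G$ be the random configuration with $n$ vertices, and set
\begin{equation*}
Z=\sum_I\ \sum_{\tilde u\in\cN(G-I)}\ \prod_{i\in I}\frac{\Phi_i(\tilde u)}{k\bar S(\tilde u)}.
\end{equation*}
By Lemma \ref{lem:net} and observation 3, $\Ex Z\le\exp(C\delta^{-1}\log n)$. Suppose that $G$ is regular and that an admissible $u$ has $S(u)>(1+\delta)\bar S(u)+\delta$. For each $I$, some $\tilde u\in\cN(G-I)$ satisfies $[u-\tilde u]_4=O(\tau)$. Observations 1 and 2 give
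\begin{equation*}
Z\ge e^{-C\delta^2J}\sum_I\prod_{i\in I}\frac{\Phi_i(u)}{k\bar S(u)}\ge e^{-C\delta^2J}\Bigl(\frac{S(u)-\delta}{\bar S(u)}\Bigr)^J\ge e^{\delta J/2}.
\end{equation*}
Since $\delta J\ge\delta^{-2}$, Markov's inequality excludes this event w.o.p.

\emph{Lower deviation.} Call a configuration with $n$ vertices bad if it is regular and has an admissible state with $S(u)<(1-\delta)\bar S(u)-\delta$. Let $\Gamma$ be the random configuration with $n+J$ vertices and the same $r$ and $\varepsilon$. When $\Gamma-I$ is bad, let $u^I$ be its witness. Set
\begin{equation*}
Z'=\sum_{I:\ \Gamma-I\text{ bad}}\ \prod_{i\in I}\frac{\Phi_i(u^I)}{k\bar S(u^I)}.
\end{equation*}
There are at least $n^J$ tuples, so observation 3 gives $\Ex Z'\ge\p(G\text{ is bad})$.

For each nonzero term, choose $\tilde u\in\cN(\Gamma)$ with $[u^I-\tilde u]_4=O(\tau)$. By observations 1 and 2,
\begin{equation*}
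T(\tilde u):=\sum_{i\in\Gamma}\Phi_i(\tilde u)\le e^{C\delta^2}k\bigl(S(u^I)+\delta\bigr)\le e^{C\delta^2}(1-\delta)k\bar S(u^I),
\end{equation*}
where $S(u^I)$ is computed in $\Gamma-I$. The term is therefore at most $e^{-\delta J/2}\prod_{i\in I}\bigl(\Phi_i(\tilde u)/T(\tilde u)\bigr)$. For fixed $\tilde u$, these products sum over $I$ to at most $1$. Thus $Z'\le\exp(C\delta^{-1}\log n-\delta J/2)$ always, and w.o.p.\ $G$ is not bad.
\end{proof}

Write $\kappa_a(y,x)$ for $r\nabla_a\kappa(y,x)$, with the derivative taken in $y$.

\begin{corollary}\label{cor:lln}
For each scale, fix a bounded number of tame functions $\varphi_0$. Then w.o.p., for all $z,\alpha,a$, all admissible $u$ and all $y\in B_2$, we have
\begin{equation}\label{eq:Wbound}
\int_{B_3}\Ex_\eta W(h^\eta)\le C
\end{equation}
and
\begin{equation}\label{eq:lln}
\frac1k\sum_if(X_i)\varphi\bigl(h_i,g(X_i)\bigr)=\int f\,\Ex_\eta\varphi(h^\eta,g)+O(\delta)
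\end{equation}
in each of the following cases:
\begin{enumerate}
\item $f\in\{\one_Q,\ \kappa(y,\cdot),\ \one_Q\kappa(y,\cdot)\}$ and $\varphi\in\{\varphi_0,\ W\varphi_0\}$;
\item $f\in\{\kappa_a(y,\cdot),\ |\kappa_a(y,\cdot)|\}$ and $\varphi=\varphi_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition \ref{prop:cavity} with $\Phi=\one_{B_3}W$, together with Lemma \ref{lem:harmonic}, gives \eqref{eq:Wbound}.

For \eqref{eq:lln} we may take $\varphi_0$ real, and extend it from $\Omega$ to $\C^2$ with the same bounds. Write $\varphi_0=(C+\varphi_0)-C$, where $C+\varphi_0\ge1$, and write $f=f_+-f_-$. The proposition applies to each of the four resulting terms. Each has $\bar S=O(1)$, by \eqref{eq:Wbound} and because $\int|f|=O(1)$.

Finally, take a union bound over $z$, $\alpha$, $a$ and a net of points $y$ of polynomial size. Both sides of \eqref{eq:lln} are Lipschitz in $y$ with constant $n^{O(1)}$, so a fine enough net suffices.
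\end{proof}

\section{From the Graph to the Sphere}\label{sec:transfer}

We assume that the graph is regular. We also assume that Corollary \ref{cor:lln} holds for the functions \eqref{eq:tame}, and for the monomials of degree at most $4$ in the real and imaginary parts of $(F-1)/\alpha$. This happens w.o.p. For a stable state $u$, define
\begin{equation*}
V=\frac H{|H|},\qquad v=\Ex_\eta F(H^\eta),
\end{equation*}
with $V=u_1$ where $H=0$. The function $v$ is Lipschitz. Let $\tilde Kf(x)=\int\kappa(x,\cdot)f$.

\begin{lemma}\label{lem:weak}
Let $u$ be admissible for $(z,\alpha)$. Then:
\begin{enumerate}
\item $\int_{B_3}(|H|+\zeta)^{-1}\le C$.
\item $\int_{B_3}|v-V|^2\le C\delta\alpha^2$.
\item Let $f$ be as in case 1 of Corollary \ref{cor:lln}, and let $P$ be a monomial of degree at most $4$ in the real and imaginary parts of its argument. Then
\begin{equation*}
\frac1k\sum_if(X_i)P\Bigl(\frac{u_i-1}\alpha\Bigr)=\int f\,P\Bigl(\frac{V-1}\alpha\Bigr)+O(\delta).
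\end{equation*}
\item $|KV-H|_\alpha\le C\delta$ on $B_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:typical}, $W(h^\eta)\ge1/(|H|+2\zeta)$, so part 1 follows from \eqref{eq:Wbound}. Next,
\begin{equation*}
|F(h^\eta)-V|+|F(H^\eta)-V|\le\frac{C\alpha\zeta}{|H|+\zeta}.
\end{equation*}
This follows from \eqref{eq:direction} if $\alpha=1$, and from \eqref{eq:F} if $\alpha<1$. The right side is at most $C\alpha$, and its integral over $B_3$ is $O(\alpha\delta)$. This proves part 2.

With \eqref{eq:lln}, it also proves part 3 with $F(h_i)$ in place of $u_i$. These two numbers differ only if $D_i<s$. In $B_3$ this never happens when $\alpha<1$, and it happens for $O(sk)$ vertices when $\alpha=1$, by Lemma \ref{lem:harmonic}.

Finally, part 3 with $f=\kappa(y,\cdot)$ and $\deg P\le1$ gives $|H-\tilde KV|_\alpha\le C\delta$. Since $|\tilde KV-KV|_\alpha\le C\gamma$, part 4 follows.
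\end{proof}

Stability alone shows that the set where the field is smaller than $s$ has local measure $O(s)$. We need to gain a further factor $\delta$. This is where the deleted edges are used.

\begin{lemma}\label{lem:smallball}
For a stable state $u$, let $\beta(x)=\p_\eta(|H^\eta(x)|\le2s)$. Then $\beta\le\delta$ everywhere, and $\int_{B_3}\beta\le C\delta s$ for every $z$.
\end{lemma}

\begin{proof}
Every rotation of $u$ is admissible for $(z,1)$, for every $z$. So Lemma \ref{lem:weak} applies everywhere with $\alpha=1$. If $|H(x)|>3\zeta$, then $\beta(x)$ is negligible by \eqref{eq:typical}. Suppose that $|H(x)|\le3\zeta$. We claim that the nearby phases do not concentrate on a line: for every unit $e\in\C$,
\begin{equation}\label{eq:nondeg}
\frac1k\sum_{X_j\in B(x,(1-\gamma)r)}(u_j\cdot e)^2\ge c.
\end{equation}
After a rotation we may take $e=\ii$. Let $B=B(x,r)$. By Lemma \ref{lem:weak}(3) and (R1), the left side of \eqref{eq:nondeg} is $\int_B(\Im V)^2+O(\delta)$. Suppose that $\int_B(\Im V)^2\le b$, where $b>0$ is a small constant.

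By Lemma \ref{lem:weak}(4), $\int_BV=O(\delta)$. Also $\int_B|\Re V|\ge1-b$. Hence each of the two sets $\{\pm\Re V\ge1/5\}\cap B$ has measure at least $1/4$. By Lemma \ref{lem:weak}(1), there is then a constant $c_1>0$, independent of $b$, such that each of the sets $\{\pm\Re H\ge c_1\}\cap B$ has measure at least $1/8$.

On the other hand, $|\Im H|\le C|\Im V|$ and $H$ is $(C/r)$-Lipschitz. Therefore $|\Im H|\le b':=Cb^{1/(m+2)}$ throughout $B$. For large $n$, the function $U=\log\bigl(1+(\Re H)_+/b'\bigr)$ satisfies
\begin{equation*}
r|\nabla U|\le\frac C{|\Re H|+b'}\le\frac C{|H|+\zeta}\qquad\text{on }B.
\end{equation*}
The ball $B$ is uniformly bi-Lipschitz to a Euclidean ball of radius $r$. The $L^1$ Poincar\'e inequality and Lemma \ref{lem:weak}(1) show that $U$ is within $C$ of a constant in $L^1(B)$. But $U=0$ on one set of measure at least $1/8$, and $U\ge\log(1+c_1/b')$ on another. This is impossible if $b$ is small enough, which proves \eqref{eq:nondeg}.

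Esseen's inequality \cite[Lemma 7.17]{taovu} states that a random vector $Y$ in the plane satisfies
\begin{equation*}
\p(|Y|\le R)\le CR^2\int_{|\xi|\le1/R}|\Ex e^{\ii\,\xi\cdot Y}|\,d\xi.
\end{equation*}
For real $|\vartheta|\le1$ we have $|\Ex e^{\ii\vartheta\eta_j}|\le e^{-c\varepsilon\vartheta^2}$. Since $sk\ge1$, \eqref{eq:nondeg} gives $|\Ex_\eta e^{\ii\,\xi\cdot H^\eta(x)}|\le e^{-c\sigma^2|\xi|^2}$ for $|\xi|\le1/(2s)$. Thus $\beta(x)\le Cs^2/\sigma^2\le\delta$.

By Lemma \ref{lem:weak}(1), the set $\{|H|\le3\zeta\}\cap B_3$ has measure $O(\zeta)$. Hence $\int_{B_3}\beta\le Cs(s/\sigma)\log n\le C\delta s$.
\end{proof}

To treat double sums, we say that a real vector $w$ is \emph{represented} by a function $\mathsf w$ if the following three conditions hold.
\begin{itemize}
\item Both $w$ and $\mathsf w$ are $O(1/s)$ on $B_3$.
\item $\frac1k\sum_{X_i\in B_3}|w_i|+\int_{B_3}|\mathsf w|=O(1)$.
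\item $\frac1k\sum_if(X_i)w_i=\int f\mathsf w+O(\delta)$ for $f=\kappa(y,\cdot)$ and $f=\one_Q\kappa(y,\cdot)$, with $y\in B_2$.
\end{itemize}

\begin{lemma}\label{lem:bilinear}
If $w$ and $w'$ are represented by $\mathsf w$ and $\mathsf w'$, then
\begin{equation*}
\frac1k\sum_{X_i\in Q}w_i(Mw')_i=\int_Q\mathsf w\,\tilde K\mathsf w'+O(\delta).
\end{equation*}
\end{lemma}

\begin{proof}
By (R3), replacing $M$ by $M^0$ costs $O(\delta)$. By (R1), replacing $M^0_{ij}$ by $\kappa(X_i,X_j)/k$ costs $O(\gamma/s)=O(\delta)$. Using the representation of $w'$, the sum becomes, up to $O(\delta)$,
\begin{equation*}
\frac1k\sum_{X_i\in Q}w_i\,\tilde K\mathsf w'(X_i)=\int_{B_2}\mathsf w'(y)\,\frac1k\sum_{X_i\in Q}\kappa(y,X_i)w_i\;d\nu(y).
\end{equation*}
Now use the representation of $w$.
\end{proof}

We come to the conformal test vectors. For each coordinate $a$, put
\begin{equation*}
\psi_i=\Psi\bigl(h_i,g(X_i)\bigr),\qquad v_a=r\nabla_av.
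\end{equation*}
Each $\psi_i$ is a real multiple of $\ii u_i$. Since $|h_i|W(h_i)\le1$, we have $D_i|\psi_i|^2\le\psi_i\cdot g(X_i)$. Stability therefore gives
\begin{equation}\label{eq:test}
\sum_i\psi_i\cdot\bigl(g(X_i)-(M\psi)_i\bigr)\ge0.
\end{equation}

\begin{lemma}\label{lem:conformal}
Let $u$ be admissible for $(z,\alpha)$. Then $\int_Q|v_a|^2\le C\alpha^2/s$ and
\begin{equation*}
\frac1k\sum_{X_i\in Q}\psi_i\cdot\bigl(g(X_i)-(M\psi)_i\bigr)=\int_Qv_a\cdot\bigl(r\nabla_a\tilde Kv-\tilde Kv_a\bigr)+O(\delta\alpha^2).
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:typical}, the pairs $(h^\eta,g)$ and $(H^\eta,g^\eta)$ are at distance $\mathsf d=O(\delta)$. By \eqref{eq:Psi}, their images under $\Psi$ differ by at most $C\delta W(h^\eta)$ in $|\cdot|^*_\alpha$. Moreover $\Psi(H^\eta,g^\eta)=r\nabla_a(F\circ H^\eta)$ unless $|H^\eta|\le s$. The exception occurs only if $\alpha=1$, and then both sides are $O(1/s)$. By \eqref{eq:Wbound} and Lemma \ref{lem:smallball},
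\begin{equation}\label{eq:ward}
\int_{B_3}\bigl|\Ex_\eta\Psi(h^\eta,g)-v_a\bigr|^*_\alpha\le C\delta.
\end{equation}
The same estimates give $\int_{B_3}|v_a|^*_\alpha\le C$, and $|v_a|^*_\alpha\le C/s$ almost everywhere on $B_3$. This proves the first assertion.

Combine these bounds with \eqref{eq:Psi}, Lemma \ref{lem:harmonic}, and \eqref{eq:lln} for $\varphi=\Psi/\alpha$. They show that the real and imaginary parts of $\psi/\alpha$ are represented by those of $v_a/\alpha$. By Lemma \ref{lem:bilinear},
\begin{equation*}
\frac1k\sum_{X_i\in Q}\psi_i\cdot(M\psi)_i=\int_Qv_a\cdot\tilde Kv_a+O(\delta\alpha^2).
\end{equation*}
Next, \eqref{eq:lln} for $\varphi=\Psi\cdot g/\alpha^2$, together with \eqref{eq:ward} and \eqref{eq:norms}, gives
\begin{equation*}
\frac1k\sum_{X_i\in Q}\psi_i\cdot g(X_i)=\int_Qv_a\cdot g+O(\delta\alpha^2).
\end{equation*}

It remains to show that $|g-r\nabla_a\tilde Kv|_\alpha\le C\delta$ on $Q$. For $y\in Q$ and $f=\kappa_a(y,\cdot)$, we have
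\begin{equation*}
g(y)=\frac1k\sum_if(X_i)u_i,\qquad r\nabla_a\tilde Kv(y)=\int f\,\Ex_\eta F(H^\eta).
\end{equation*}
Since $|F(h^\eta)-F(H^\eta)|_\alpha\le C\delta$, case 2 of Corollary \ref{cor:lln} gives the claim with $F(h_i)$ in place of $u_i$. If $\alpha<1$, these are equal. If $\alpha=1$, then $|u_i-F(h_i)|=(1-|h_i|/s)_+$. The corollary and Lemma \ref{lem:smallball} then give
\begin{equation*}
\frac1k\sum_i|f(X_i)|\,|u_i-F(h_i)|\le\int|f|\,\beta+O(\delta)=O(\delta).\qedhere
\end{equation*}
\end{proof}

\noindent We can now add up the contributions of the cells.

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Let $u$ be a nonconstant stable state. For $l=1,2$, put $E_l=\frac1k\sum_{i,j}M_{ij}|u_i^l-u_j^l|^2$. By Lemma \ref{lem:basic}, $E_2\ge2E_1$ and $E_1\ge n^{-4}$.

Let $o_z$ be the diameter of the set $\{u_i:X_i\in B_{d+5}\}$. Let $\alpha_z$ be the smallest scale that is at least $\min\{o_z,1\}$. Then some rotation of $u$ is admissible for $(z,\alpha_z)$. A rotation of $u$ multiplies $H$, $V$, $v$ and $\psi$ by the same unit number. The quantities summed below are invariant under this, so we may use a different rotation in each cell.

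We first show that
\begin{equation}\label{eq:scales}
\sum_z\alpha_z^2\le CE_1.
\end{equation}
Let $e_i=\sum_jM_{ij}|u_i-u_j|^2$ and $e(z)=\frac1k\sum_{X_i\in B_{d+7}}e_i$. By bounded overlap, $\sum_ze(z)\le CE_1$. If $\rho(X_i,X_j)\le r/2$, averaging over the common neighbours in (R2) gives $|u_i-u_j|^2\le C(e_i+e_j)$. By (R1), each ball of radius $r/10$ centred in $B_{d+6}$ contains a vertex with $e_i\le Ce(z)$. Chaining such vertices along geodesics from $z$, we find a unit number $w$ with
\begin{equation*}
|u_j-w|^2\le C\bigl(e_j+e(z)\bigr)\qquad\text{for }X_j\in B_{d+6}.
\end{equation*}
For $X_i\in B_{d+5}$, the Cauchy--Schwarz inequality now gives $|h_i-(M\one)_iw|\le C\sqrt{e(z)}$. Since $(M\one)_i\ge0.9$, \eqref{eq:direction} shows that $o_z^2\le Ce(z)$. Finally, $\alpha_z\le4o_z+2n^{-4}$ and there are $O(n)$ cells. This proves \eqref{eq:scales}.

Near a given cell, write $u_i=1+\alpha w_i$. Then $|u_i^l-u_j^l|^2$ is $\alpha^2$ times a polynomial of degree at most $4$ in the real and imaginary parts of $w_i$ and $w_j$, with bounded coefficients. Apply Lemma \ref{lem:weak}(3) and Lemma \ref{lem:bilinear} to each monomial. Replacing $\tilde K$ by $K$ costs $O(\gamma\alpha^2)$. Summing over the cells and using \eqref{eq:scales}, we obtain
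\begin{equation*}
E_l=2\cE(V^l)+O(\delta E_1),\qquad l=1,2.
\end{equation*}
Hence $\cE(V)\ge E_1/3>0$ and $\cE(V^2)\ge(2-C\delta)\cE(V)$.

Since $\bar VH=|H|$, Lemma \ref{lem:weak}(4) and \eqref{eq:norms} give $\Re(\bar VKV)\ge-C\delta$ and $|\Im(\bar VKV)|\le C\delta\alpha_z$ on $Q_z$. With Lemma \ref{lem:weak}(2) and \eqref{eq:scales}, this yields
\begin{equation*}
\|\Im(\bar VKV)\|^2+\|v-V\|^2\le C\delta\,\cE(V).
\end{equation*}

It remains to bound $\cL(v)$. Sum Lemma \ref{lem:conformal} over $z$ and $a$, and use \eqref{eq:test}. This gives
\begin{equation*}
r^2\sum_a\Bigl(\langle\nabla_av,\nabla_a\tilde Kv\rangle-\langle\nabla_av,\tilde K\nabla_av\rangle\Bigr)\ge-C\delta\,\cE(V).
\end{equation*}
The operator $K-\tilde K$ commutes with the spherical Laplacian and has norm $O(\gamma)$ on $L^2$. Replacing $\tilde K$ by $K$ therefore changes the left side by at most
\begin{equation*}
C\gamma\sum_a\|v_a\|^2\le C\frac\gamma s\sum_z\alpha_z^2\le C\delta\,\cE(V).
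\end{equation*}
Thus $\cL(v)\ge-C\delta r^{-2}\cE(V)$. All the conditions of Definition \ref{def:pair} hold with $\omega=C\delta r^{-2}$.
\end{proof}

\end{document}
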